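# Global convergence and exact rates for consensus-based optimization with superlinear drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superlinear consensus-based optimization (SL-CBO) strengthens the drift of a particle where the swarm is dense. It was designed to exploit condensation, and its convergence to the global minimum was left open. We prove this convergence, to any prescribed accuracy, in every dimension and for every superlinear exponent. The result covers both the particle system and its Fokker–Planck equation, past blow-up. We also determine the exact exponential rate of every moment. The rate is selected by a Fisher–KPP front and depends on neither the exponent nor the strength of the nonlinearity. For weak noise, the classical rate $2\lambda$ of the mean squared error becomes $3\lambda$ for the marginal-based method and $(d+2)\lambda$ for the full method. For the latter, the condition $\sigma^2<2\lambda$ is sharp if and only if $d\le4$, and no condition on the noise is needed if and only if $d\ge27$. Finally, we derive the marginal-based equation from the particle system, globally in time, for exponents below $1/2$.

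**Keywords:** consensus-based optimization, superlinear drift, condensation, Fisher–KPP fronts, mean-field limit

## 1. Introduction

Systems of interacting particles are a natural tool for minimizing a nonconvex function $\mathcal F:\mathbb R^d\to\mathbb R$ without using its derivatives. In consensus-based optimization (CBO) [2–4], the particles drift at rate $\lambda$ towards the consensus point
$$
x_\gamma[\mu]=\frac{\int x\,e^{-\gamma\mathcal F}\,d\mu}{\int e^{-\gamma\mathcal F}\,d\mu}
$$
of their empirical measure $\mu$. They explore through a noise of strength $\sigma$ that vanishes at this point.

For anisotropic noise with $\sigma^2<2\lambda$, Fornasier, Klock and Riedl [5, 6] proved that the mean squared distance to the minimizer $x_*$ decays at rate $2\lambda-\sigma^2$, down to any prescribed accuracy, provided $\gamma$ is large. The same rate appears in the recent analysis [7]. Other developments include mean-field limits [8, 9], infinite time horizons for modified dynamics [10], and faster consensus by means of inertia [11].

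Franceschi, Pareschi and Zanella [1] proposed to multiply the drift by $1+\beta f^\alpha$, where $f$ is the density of the swarm or one of its marginals. This nonlinearity comes from the Kaniadakis–Quarati equation [12]. Blow-up and continuation for that equation are studied in [13–15], its inviscid version in [16], and related consensus models in [17, 18]. The Kompaneets equation has a similar degeneracy of the diffusion [19].

The paper [1] gives a formal mean-field limit, a blow-up argument for $\alpha>2$ with the consensus point replaced by $x_*$, and numerical evidence of acceleration. It leaves open both convergence to the minimizer and a rigorous mean-field limit. It also suggests that the condition $\sigma^2<2\lambda$ can be relaxed, and that condensation may require a dimension-dependent exponent.

The classical theory does not answer these questions. It relies on a bounded drift to keep some mass near $x_*$, and it gives no way of measuring what the additional drift gains. We show that the gain is explicit. If densities are reconstructed on blocks of $n$ coordinates, the $p$-th moment about $x_*$ decays at the exact rate
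$$
\kappa_{n,p}=\underbrace{p\lambda-\frac{\sigma^2}{2}p(p-1)}_{\text{classical CBO}}+\left(\sqrt{n(\lambda+\sigma^2)}-\sigma\sqrt{\frac{n+2p+p^2}{2}}\right)_+^2 .\tag{1.1}
$$

Section 2 presents the model and the results. Section 3 bounds the moments from above. Sections 4 and 5 localize the consensus point and prove matching lower bounds, first for the equation and then for the particles. Section 6 proves the mean-field limit, and Section 7 discusses what remains open.

## 2. A block formulation of the superlinear CBO method

Fix $\lambda,\sigma,\alpha,\beta>0$. Let $n$ divide $d$, and split $x\in\mathbb R^d$ into blocks $x^j\in\mathbb R^n$. Let $j(k)$ be the block containing the $k$-th coordinate. We consider
$$
dX^i_k=-\lambda(X^i_k-m_k)\Big(1+\beta\,\rho^{j(k)}\big((X^i)^{j(k)},t\big)^\alpha\Big)dt+\sigma(X^i_k-m_k)\,dB^i_k ,\tag{2.1}
$$
for $i=1,\dots,N$ and $k=1,\dots,d$, with independent Brownian motions. Here $\mu_t$ is the empirical measure, $m(t)=x_\gamma[\mu_t]$, and $\rho^j$ is a density reconstructed from the marginal $\mu^j_t$ at resolution $h\le1$. The initial positions are independent with density $f_0$.

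The cases $n=d$ and $n=1$ are the full and the marginal-based methods of [1], with the choice $K\equiv1$, $H(x)=x-x_\gamma$ made there. We use the following assumptions.

**(H1)** $\mathcal F$ is locally Lipschitz, and $\mathcal F(x)-\mathcal F(x_*)\ge c\min\{|x-x_*|^\nu,|x-x_*|^2\}$ for some $c>0$ and $\nu\ge2$.

**(H2)** $f_0=\bigotimes_jf_0^j$ is bounded, compactly supported, and bounded away from zero near $x_*$.

**(H3)** $\rho^j$ is a measurable function of $x$ and $\mu^j$. If $Q_h(x)$ is the cube of the grid of step $h$ that contains $x$, then, with fixed constants,
$$
c\,h^{-n}\mu^j(Q_h(x))\le\rho^j(x)\le C\bar\rho^{\,j}(x),\qquad \bar\rho^{\,j}(x):=h^{-n}\int e^{-|x-z|/h}\,d\mu^j(z).
$$

Histograms and the Gaussian and piecewise-constant mollifiers all satisfy (H3). System (2.1) is obtained from classical CBO by adding the bounded drift $-\lambda\beta\rho^\alpha/\sigma$ to each Brownian motion. By Girsanov's theorem it has a weak solution, unique in law.

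### 2.1. The Fokker–Planck equation

The formal limit of (2.1) is $f=\bigotimes_jf^j$, where
$$
\partial_tf^j=\lambda\nabla\cdot\big[(x-m^j)G_\varepsilon(f^j)\big]+\frac{\sigma^2}{2}\sum_{k=1}^n\partial_{kk}\Big[\big((x_k-m^j_k)^2+\varepsilon^2\big)f^j\Big],\tag{2.2}
$$
$$
G_\varepsilon(s)=s\big(1+\beta\rho_\varepsilon(s)^\alpha\big),\qquad\rho_\varepsilon(s)=\frac{s+\varepsilon}{1+\varepsilon s},\qquad m(t)=x_\gamma\big[f\big((t-\varepsilon)_+\big)\big],
$$
and $\varepsilon=0$. To go past blow-up we regularize, in the spirit of [15]. We take $0<\varepsilon<1$, mollify $f_0$ at scale $\varepsilon$, and prove estimates independent of $\varepsilon$. The delay in $m$ serves only to make existence immediate.

Indeed, for a given Lipschitz path $m$, the substitution $x_k=\sinh z_k$ makes (2.2) uniformly parabolic, with bounded coefficients and a nonlinearity of linear growth. Standard theory [20, Ch. V] gives a unique classical solution that is bounded on bounded time intervals. It is positive for $t>0$, has unit mass, and decays faster than any power of $|x|$. Its consensus point is again Lipschitz in time, so one can proceed by steps of length $\varepsilon$.

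### 2.2. Main results

For a curve of probability measures $\mu_t$, an accuracy $r>0$ and $p\ge0$, set
$$
\mathcal V_p(t)=\int_{|x-x_*|>\sqrt r}|x-x_*|^p\,d\mu_t .
$$
Thus $\mathcal V_0$ is the mass that has not reached the minimizer. For $p>0$, the cut-off changes the moment by at most $r^{p/2}$ and can be omitted in what follows.

**Theorem 1.** *Assume (H1)–(H3). Fix $p\ge0$ and $\eta>0$, and let $\kappa=\kappa_{n,p}$. There are constants $C,\omega$, depending only on $p$, $\eta$, $d,n,\lambda,\sigma,\alpha,\beta$ and the data in (H1)–(H3), with the following property. Let*
$$
T\ge1,\qquad0<r\le e^{-\omega T},\qquad\gamma\ge r^{-\omega},\tag{2.3}
$$
*and consider the following estimates for all $t\in[0,T]$:*
$$
|m(t)-x_*|\le r,\qquad\mathcal V_p(t)\le Ce^{-(\kappa-\eta)t},\tag{2.4}
$$
$$
\mathcal V_p(t)\ge C^{-1}e^{-(\kappa+\eta)t}.\tag{2.5}
$$

*(a) For every $\alpha>0$ and $0<\varepsilon\le r/2$, the solution of (2.2) satisfies (2.4) and (2.5).*

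*(b) If $\alpha\le1/2$ and $h\le r$, the system (2.1) satisfies (2.4) and (2.5) with probability at least $1-C_{r,T}/(Nh^{d+2})$.*

*(c) For every $\alpha>0$, if $h\le r$ and $\gamma\ge h^{-\omega}$, the system (2.1) satisfies (2.4) with probability at least $1-C_{r,T,h}/N$.*

*None of the constants depends on $\gamma$.*

The next theorem, like part (b), covers the value $\alpha=1/4$ used in the multidimensional experiments of [1].

**Theorem 2.** *Assume (H1)–(H2), $n=1$, $\alpha<1/2$ and $\gamma\ge1$. Let $\rho^k$ be the convolution of $\mu^k_t$ with the Gaussian of variance $h^2$. Let $N\to\infty$ and $h\to0$ with $Nh^{d+2}\to\infty$. Then the laws of the empirical measures are tight on $C([0,\infty);\mathcal P(\mathbb R^d))$. Every limit $\mu$ has the following properties almost surely.*

*(i) The path $m(t)=x_\gamma[\mu_t]$ is continuous. For almost every $t$, the marginals have the form $\mu^k_t=f^k(x,t)\,dx+c_k(t)\delta_{m_k(t)}$. The fluxes $(x-m_k)(f^k)^{1+\alpha}$ are integrable on $\mathbb R\times[0,T]$ for every $T$.*

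*(ii) We have $\mu_0=f_0$ and, in the sense of distributions,*
$$
\partial_t\mu=\sum_{k=1}^d\Big\{\lambda\,\partial_k\big[(x_k-m_k)\big(1+\beta f^k(x_k,t)^\alpha\big)\mu\big]+\frac{\sigma^2}{2}\partial_{kk}\big[(x_k-m_k)^2\mu\big]\Big\}.\tag{2.6}
$$

*(iii) If (2.3) holds, then so do (2.4) and (2.5).*

Integrating (2.6) over all variables but one gives the marginal equations of [1]. Formula (1.1) has the following consequences.

**Acceleration.** We have $\kappa_{n,2}>2\lambda-\sigma^2$ exactly when $2n\lambda>(8-n)\sigma^2$, and $\kappa_{n,2}\to(n+2)\lambda$ as $\sigma\to0$. In particular, the marginal-based method improves the mean square rate if and only if $\sigma^2<2\lambda/7$.

**Admissible noise.** For $n\le4$, we have $\kappa_{n,2}>0$ if and only if $\sigma^2<2\lambda$. For $n\ge5$, the rate is still positive at $\sigma^2=2\lambda$. For $n\ge8$,
$$
\kappa_{n,2}=(n+2)\big(\lambda+\tfrac32\sigma^2\big)-\sigma\sqrt{2n(n+8)(\lambda+\sigma^2)}.
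$$
In this range, $9(n+2)^2>8n(n+8)$ holds exactly when $n\ge27$. Since $\sigma\sqrt{\lambda+\sigma^2}\le\sigma^2+\lambda/2$, we get $\kappa_{n,2}\ge(n+2)\lambda/4$ for every $\sigma$ when $n\ge27$. For $n\le26$, the rate is negative when $\sigma$ is large.

**Condensation for every exponent.** We always have
$$
\kappa_{n,0}=n\big(\sqrt{\lambda+\sigma^2}-\sigma/\sqrt2\big)^2\ge n\lambda/2 .
$$
Since $C$ does not depend on $r$, any fixed fraction of the swarm smaller than one comes within $\sqrt r$ of $x_*$ in a time *independent of the accuracy*. In the limit $\gamma\to\infty$, an atom therefore forms at $x_*$ for all $\alpha$, $\sigma$ and $n$. By contrast, classical CBO with $m\equiv x_*$ consists of geometric Brownian motions and needs a time of order $\log(1/r)$.

**No total collapse.** For $\alpha>2$, the inequality of [1, Section 3.1] drives the second moment to zero in finite time, as long as the density carries all the mass. By (2.5), this signals only a loss of regularity.

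### 2.3. The underlying front

From now on $x_*=0$ and $\mathcal F(0)=0$. To see where (1.1) comes from, put $m=0$, $\varepsilon=0$ and $y_k=\log x_k$ in (2.2). With $\mathbf 1=(1,\dots,1)$, each block solves
$$
\partial_tf=\frac{\sigma^2}{2}\Delta_yf+\big(\lambda+\tfrac32\sigma^2\big)\mathbf 1\cdot\nabla_yf+n(\lambda+\sigma^2)f+\lambda\beta\,(n+\mathbf 1\cdot\nabla_y)f^{1+\alpha}.\tag{2.7}
$$
The linear part is that of the Fisher–KPP equation. The last term removes high densities by carrying them to $y=-\infty$. One therefore expects the moments to come from the region where $f\lesssim1$, whose boundary travels at the KPP speed. This resembles the freezing transition of Derrida and Spohn [21].

For the proofs, let $\xi=(1+p,1,\dots,1)\in\mathbb R^n$ and
$$
\kappa(\theta)=(n+p)\big(\lambda+\tfrac32\sigma^2\big)-\frac{\theta\sigma^2}{2}|\xi|^2-\frac{n(\lambda+\sigma^2)}{\theta},\qquad D(\theta)=\frac{\theta^2\sigma^2}{2}|\xi|^2-n(\lambda+\sigma^2).
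$$
Then $\kappa=\max_{\theta\ge1}\kappa(\theta)$, and $\kappa'(\theta)=-D(\theta)/\theta^2$. At the maximizer, $D\ge0$ and $(1-1/\theta)D=0$. We fix $\theta$ slightly larger than the maximizer, so that
$$
\theta>1,\qquad D>0,\qquad\kappa(\theta)\ge\kappa-\eta/2,\qquad(1-1/\theta)D\le\eta/2 .
$$
Define
$$
a=\theta\xi-\mathbf 1,\qquad v=\sigma^2a-\big(\lambda+\tfrac{\sigma^2}{2}\big)\mathbf 1,\qquad\Lambda(a')=\tfrac{\sigma^2}{2}|a'|^2-\big(\lambda+\tfrac{\sigma^2}{2}\big)\mathbf 1\cdot a'.
$$
All the $a_k$ are positive, and direct expansion gives
$$
\begin{gathered}
\Lambda(a)=-\theta\kappa(\theta)=a\cdot v-\tfrac{\sigma^2}{2}|a|^2,\qquad D=\tfrac{\sigma^2}{2}|a|^2+\mathbf 1\cdot v,\\
pv_1-\tfrac{\sigma^2}{2}|a|^2=-\kappa(\theta)-(1-1/\theta)D .
\end{gathered}\tag{2.8}
$$

In Sections 3–5, the positive constants $c,C$ have the dependence stated in Theorem 1, and $\omega$ is chosen last. By (2.3), any expression of the form $Cr^ce^{CT}$ can then be made as small as needed. In view of (2.8), the lower bound (2.5) follows from
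$$
\mu_t\big(\{x_1\ge ce^{v_1t}\}\big)\ge c\,e^{-(\sigma^2|a|^2+\eta)t/2},\qquad0\le t\le T.\tag{2.9}
$$

We fix $\ell_0,c_0\in(0,1)$ such that $f_0$ and each $f_0^j$ are at least $c_0$ on the cube $\{|x|_\infty\le2\ell_0\}$. We also fix an even probability density $\chi\in C_c^\infty(-1,1)$.

As in [5, 6], the consensus point will be localized by a quantitative Laplace principle.

**Lemma 3.** *Let $\mu$ be a probability measure, let $\ell\le1$, and set $E=\ell-\gamma^{-1}\log\mu([-2\ell,2\ell]^d)$. Then $|x_\gamma[\mu]|^2\le C(E+E^{2/\nu})$.*

*Proof.* Let $Z=\int e^{-\gamma\mathcal F}d\mu$ and $\tilde\mu=Z^{-1}e^{-\gamma\mathcal F}\mu$. The entropy of $\tilde\mu$ relative to $\mu$ is nonnegative, and $\mathcal F\le C\ell$ on the cube. Hence $\int\mathcal F\,d\tilde\mu\le-\gamma^{-1}\log Z\le CE$. By (H1), $|x|^2\le C(\mathcal F+\mathcal F^{2/\nu})$. Jensen's inequality concludes the proof. ∎

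## 3. Evolution of energy-type functionals

In this section we assume that $|m|\le r$ on $[0,T]$, and we prove the upper bound on $\mathcal V_p$. We work in one block and omit its index. Its marginal $\mu_t$ evolves with the generator
$$
\mathcal L\phi=-\lambda(1+\beta\rho^\alpha)(x-m)\cdot\nabla\phi+\frac{\sigma^2}{2}\sum_{k=1}^n\big((x_k-m_k)^2+\varepsilon^2\big)\partial_{kk}\phi .
$$
For the equation, $\rho=\rho_\varepsilon(f)$. For the particles, $\varepsilon=0$, and there are martingale terms that we treat at the end of the section.

We need only one property of $\rho$. For every cube $Q$ of side $r$,
$$
\mu_t\big(Q\cap\{\rho\le M\}\big)\le CM|Q|,\qquad M\le1/r.\tag{3.1}
$$
For the equation, this holds because $\rho_\varepsilon(f)\le M\le1/(2\varepsilon)$ implies $f\le2M$. For the particles, (H3) shows that a grid cube meeting $\{\rho\le M\}$ has mass at most $CMh^n$, and $Q$ meets at most $C(r/h)^n$ grid cubes.

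### 3.1. Mixed moments

Let $\langle s\rangle$ be the convolution of $\max\{|s|,3r\}$ with $r^{-1}\chi(\cdot/r)$. It is even, convex and $1$-Lipschitz. It equals $3r$ for $|s|\le2r$ and $|s|$ for $|s|\ge4r$, and it satisfies $\langle s\rangle''\le C/\langle s\rangle$. In particular $(s-m_k)\langle s\rangle'\ge0$. The superlinear term thus has a favourable sign on every increasing function of $\langle x_1\rangle,\dots,\langle x_n\rangle$.

**Lemma 4.** *For every fixed $a'\in(0,\infty)^n$, we have $\int\prod_k\langle x_k\rangle^{a'_k}\,d\mu_t\le Ce^{\Lambda(a')t}$ on $[0,T]$.*

*Proof.* Let $P=\prod_k\langle x_k\rangle^{a'_k}$, where for the moment the exponents may vanish. Dropping the superlinear term, and treating $|x_k|\le4r$ and $|x_k|\ge4r$ separately, gives
$$
\mathcal LP\le\Big(\Lambda(a')+C\sum_k\frac{r}{\langle x_k\rangle}\Big)P\le CP.\tag{3.2}
$$
So every such monomial has integral at most $Ce^{Ct}$.

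Now take $0<\tau\le\min\{1,a'_1,\dots,a'_n\}$. Then $r/\langle x_k\rangle\le r^\tau\langle x_k\rangle^{-\tau}$, and $\langle x_k\rangle^{-\tau}P$ is again a monomial with nonnegative exponents. Therefore
$$
\frac{d}{dt}\int P\,d\mu_t\le\Lambda(a')\int P\,d\mu_t+Cr^\tau e^{CT}.
$$
The claim follows from Gronwall's lemma and (2.3). ∎

### 3.2. The additional dissipation

For a small $\delta\in(0,\min\{1,\alpha/2\})$, set
$$
\phi(x)=\Phi(\langle x_1\rangle),\qquad\Phi(s)=s^p(1+s^\delta)\frac{s}{s+\sqrt r}.
$$
This function satisfies
$$
|s\Phi'|+|s^2\Phi''|\le C\Phi,\qquad s\Phi'\ge\tfrac\delta2\min\{s,1\}^\delta\,\Phi .
$$
Hence $\mathcal L\phi\le C\phi$ everywhere, and
$$
\mathcal L\phi\le\big(C-c\rho^\alpha\min\{\langle x_1\rangle,1\}^\delta\big)\phi\qquad\text{for }|x_1|\ge4r.
$$
For $|x_1|\le4r$ we have $\phi\le C\sqrt r$. Choosing $C_1$ large, we obtain
$$
\mathcal L\phi\le-(|\kappa|+1)\phi+C\sqrt r+C\phi\,\mathbf 1_{S_t},\qquad S_t=\big\{\rho\le C_1\min\{\langle x_1\rangle,1\}^{-\delta/\alpha}\big\}.\tag{3.3}
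$$

It remains to estimate the contribution of the low-density set $S_t$. Write $[s]=\max\{\langle s\rangle,\langle s\rangle^{-1}\}$ and $\Pi=\prod_k\langle x_k\rangle^{a_k}[x_k]^\tau$. The function $\Pi$ is bounded by a sum of $2^n$ monomials with exponents $a_k\pm\tau$. For small $\tau>0$, Lemma 4 and (2.8) give
$$
\int\Pi\,d\mu_t\le Ce^{-\theta(\kappa-\eta)t}.
$$
Since $\phi\le2\langle x_1\rangle^p[x_1]^\delta$ and $a=\theta\xi-\mathbf 1$, Hölder's inequality yields
$$
\int_{S_t}\phi\,d\mu_t\le2\Big(\int\Pi\,d\mu_t\Big)^{1/\theta}\Big(\int_{S_t}W\,d\mu_t\Big)^{1-1/\theta},
$$
where
$$
W=[x_1]^{\delta\theta/(\theta-1)}\prod_k\langle x_k\rangle^{-1}[x_k]^{-\tau/(\theta-1)} .
$$
On $S_t$ we have $\rho\le C_1r^{-1/2}\le1/r$. All our weights vary by bounded factors on cubes of side $r$. Summing (3.1) over such cubes, we find
$$
\int_{S_t}W\,d\mu_t\le C\int_{\mathbb R^n}W\,[x_1]^{\delta/\alpha}\,dx\le C .
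$$
The last inequality holds when $\delta$ is small compared with $\tau$, because $\int_{\mathbb R}\langle s\rangle^{-1}[s]^{-c}\,ds$ is bounded uniformly in $r$.

Returning to (3.3), we get $\int\phi\,d\mu_t\le Ce^{-(\kappa-\eta)t}$. The same holds for each of the $d$ coordinates. Since $|x|^p\mathbf 1_{|x|>\sqrt r}\le C\sum_{k\le d}\Phi(\langle x_k\rangle)$, we conclude that
$$
\mathcal V_p(t)\le Ce^{-(\kappa-\eta)t}.\tag{3.4}
$$

**Martingale terms.** For the particles, define $T_R=\inf\{t:|m(t)|>R\}$ and stop the system at $T_r$. We have used finitely many test functions $\psi$, and each satisfies $\langle x_k\rangle|\partial_k\psi|\le C\psi$. The corresponding martingale has quadratic variation at most $CN^{-1}\int_0^{T\wedge T_r}\int\psi^2\,d\mu_t\,dt$. By (3.2), its expectation is at most $Ce^{CT}/N$.

By Doob's inequality, all these martingales are bounded by $r$ outside an event of probability $C_{r,T}/N$. After an integration by parts in time, they add at most $Cre^{CT}$ to each application of Gronwall's lemma. Hence Lemma 4 and (3.4) hold up to time $T\wedge T_r$ outside that event.

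## 4. Lower bounds for the Fokker–Planck equation

We now prove Theorem 1(a). In nondivergence form, each block of (2.2) solves $\partial_tf=\mathcal N[f]$, where
$$
\mathcal N[f]=\frac{\sigma^2}{2}\sum_k\big((x_k-m_k)^2+\varepsilon^2\big)\partial_{kk}f+\big(2\sigma^2+\lambda G_\varepsilon'(f)\big)(x-m)\cdot\nabla f+n\big(\sigma^2f+\lambda G_\varepsilon(f)\big).
$$
Here $G_\varepsilon(s)\ge s$ and $1\le G_\varepsilon'(s)\le1+\beta(1+\alpha)(s+\varepsilon)^\alpha$.

We use small subsolutions, as in the theory of spreading speeds [22]. Suppose that $\underline f$ is positive inside a moving box and vanishes on its boundary. Suppose also that it starts strictly below $f$ and satisfies $\partial_t\underline f<\mathcal N[\underline f]$ inside the box. Then $\underline f\le f$, because a first contact point would be interior and would contradict the strict inequality. At such a point $G_\varepsilon'$ is evaluated at $\underline f$, so large values of $f$ play no role.

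Both of our barriers are built from $\Psi(z)=\cos^2(z/L)$ on $|z|<\pi L/2$. With $\zeta=(2/L)\tan(z/L)$,
$$
\Psi'/\Psi=-\zeta,\qquad\Psi''/\Psi=\zeta^2/2-2/L^2 .
$$

### 4.1. Localization of the consensus point

Take $L=\ell=r^{2\nu}$ and $\underline f=\frac{c_0}{2}e^{-Kt}\prod_k\Psi(x_k)$. As long as $|m|\le1$, Young's inequality gives
$$
\frac{\mathcal N[\underline f]}{\underline f}\ge\sum_k\Big(\frac{\sigma^2}{4}(x_k-m_k)^2\zeta_k^2-C|x_k-m_k||\zeta_k|\Big)-\frac C{\ell^2}\ge-\frac{C}{\ell^2}.
$$
So $\underline f$ is a subsolution when $K$ is a large multiple of $\ell^{-2}$. Applying this in every block, we obtain
$$
-\log\int_{[-2\ell,2\ell]^d}f(x,t)\,dx\le CT\ell^{-2}\qquad\text{for }t\le T\wedge T_1 .
$$
By (2.3), the quantity $E$ of Lemma 3 is at most $2\ell$. Hence $|m(t)|\le Cr^2\le r$ for $t\le T\wedge T_1$, and continuity forces $T_1>T$. Together with (3.4), this proves (2.4).

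### 4.2. A subsolution ahead of the front

In the first block, set $z_k=\log(x_k/\ell_0)+\pi L/2-v_kt$ and
$$
\underline f=c_1e^{-(D+\eta/2)t}\,e^{-\theta\xi\cdot z}\prod_k\Psi(z_k),\qquad|z|_\infty<\pi L/2 .
$$
First choose $L$ so that $n\sigma^2/L^2\le\eta/4$. On this box $x_k\ge ce^{-CT}$. Given $\iota>0$, take $c_1$ small and $\omega$ large. Then, in logarithmic variables, the coefficients of the derivatives in $\mathcal N[\underline f]$ differ by at most $\iota$ from those in the linear part of (2.7).

Since $v_k+\lambda+\frac32\sigma^2=\sigma^2\theta\xi_k$, the terms linear in $\zeta$ cancel up to this error. We are left with
$$
\frac{\mathcal N[\underline f]-\partial_t\underline f}{\underline f}\ge\frac\eta2-\frac{n\sigma^2}{L^2}+\frac{\sigma^2}{4}|\zeta|^2-C\iota\,(1+|\zeta|^2),
$$
which is positive for small $\iota$. At time zero the box lies in $[0,\ell_0]^n$, and $\underline f<c_0$ if $c_1$ is small. Hence $f\ge\underline f$.

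The mass of $\underline f$ is $c\exp\big((\mathbf 1\cdot v-D-\eta/2)t\big)$. By (2.8), this gives (2.9) and completes the proof of Theorem 1(a). ∎

## 5. Lower bounds for the particle system

The particle system has no comparison principle. We use instead a relative entropy estimate of the kind found in [23, 24]. This requires smoothing the empirical measure, and convolution does not commute with the degenerate diffusion. We avoid the commutators by treating the width of the kernel as an additional variable.

### 5.1. An entropy inequality

Let $d'\in\{n,d\}$, and let $\mu_t$ denote the empirical measure of the first $d'$ coordinates. For $(x,s)\in\mathbb R^{d'}\times\mathbb R^{d'}$, define
$$
\mathsf K(x,s;z)=\prod_k\frac1{he^{s_k}}\,\chi\Big(\frac{x_k-z_k}{he^{s_k}}\Big),\qquad\mathcal A_k=(x_k-m_k)\partial_{x_k}+\partial_{s_k}.
$$
Differentiation gives the exact identity
$$
(z_k-m_k)\,\partial_{z_k}\mathsf K=-(\mathcal A_k+1)\mathsf K .\tag{5.1}
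$$
The adjoint of $\mathcal A_k+1$ with respect to $dx\,ds$ is $-\mathcal A_k$.

Let $q_0(x,s)$ be a probability density that is the square of a $C_c^\infty$ function, and let $w\in\mathbb R^{d'}$. Let $q_t$ be the image of $q_0$ under the flow
$$
\dot x_k=w_k(x_k-m_k(t)),\qquad\dot s_k=w_k .
$$
Let $A_t$ be the union of the supports of $\mathsf K(x,s;\cdot)$ over $(x,s)\in\operatorname{supp}q_t$. Let $\Sigma$ be the volume of the projection of $\operatorname{supp}q_0$ on the $s$ variables.

**Lemma 5.** *Suppose that $A_0\subset[-2\ell_0,2\ell_0]^{d'}$, and that $s_k\le0$ on $\operatorname{supp}q_t$ for all $k$ and $t\le T$. Let $R,\varsigma>0$. With probability at least $1-C_*/(Nh^{d+2})$, for all $t\le T\wedge T_R$,*
$$
-\log\big(\Sigma\mu_t(A_t)+\varsigma\big)\le1+\int q_0\log\frac{q_0}{c_0}+\frac1{2\sigma^2}\sum_k\int_0^t\!\!\int q\,\Big(w_k+\lambda+\sigma^2+\frac{\sigma^2}{2}g_k+b_k\Big)^2 .\tag{5.2}
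$$
*Here $g_k=\mathcal A_k\log q$, and the functions $b_k$ satisfy $0\le b_k\le C\bar\rho^{\,j(k)}(x^{j(k)})^\alpha$. The constant $C_*$ depends on $T,R,\varsigma,w,q_0$ and the data, but not on $N,h,\gamma$.*

*Proof.* Let $u=\int\mathsf K\,d\mu_t(z)$ and $U=u+u_0e^{d'(\lambda+\sigma^2)t}$. Choose the constant $u_0>0$ so that the integral of $U-u$ over $\operatorname{supp}q_t$ is at most $\varsigma$ for $t\le T$. This is possible because the volume of that support is deterministic.

We have $(z_k-m_k)^2\partial_{z_k}^2=\big((z_k-m_k)\partial_{z_k}\big)^2-(z_k-m_k)\partial_{z_k}$. Itô's formula and (5.1) therefore give
$$
dU=\sum_k(\mathcal A_k+1)\Big[\frac{\sigma^2}{2}\mathcal A_kU+(\lambda+\sigma^2+b_k)U\Big]dt+dM,
$$
where $M$ is a martingale and
$$
b_k=\frac{\lambda\beta}{U}\int\mathsf K\,\big(\rho^{j(k)}\big)^\alpha\,d\mu_t .
$$
The bound on $b_k$ follows from (H3), since $\bar\rho$ varies by a bounded factor over distances of order $h$.

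Set $\mathcal H=\int q\log(q/U)$ and $W_k=\mathcal A_k\log(q/U)$. We use $\partial_tq=-\sum_kw_k(\mathcal A_k+1)q$ and integrate by parts. Apart from the Itô correction, the drift of $\mathcal H$ equals
$$
\sum_k\int q\,\Big[W_k\Big(w_k+\lambda+\sigma^2+\frac{\sigma^2}{2}g_k+b_k\Big)-\frac{\sigma^2}{2}W_k^2\Big].
$$
Maximizing over $W_k$ gives the integrand in (5.2).

Before $T\wedge T_R$, the density $q_t$ and its support are bounded, and $U\ge u_0$. Moreover, $\int|\partial_{z_k}\mathsf K|^2dx\le C_*h^{-d-2}$ for the relevant values of $s$. Hence
$$
\int q\,\frac{d\langle M\rangle_t}{U^2}\le\frac{C_*}{Nh^{d+2}}\,dt .
$$
This bounds the Itô correction. By Cauchy–Schwarz, it also bounds the quadratic variation of the martingale part of $\mathcal H$.

At time zero, $\mathbb Eu\ge c_0$ on $\operatorname{supp}q_0$, and $\int q_0\operatorname{Var}u\le C_*/(Nh^d)$. Also $\log U\ge\log c_0-|u-\mathbb Eu|/u_0$. By the inequalities of Chebyshev and Doob, the initial error, the correction and the martingale add up to at most $1$ with the stated probability.

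Finally, Jensen's inequality gives
$$
e^{-\mathcal H}\le\int_{\operatorname{supp}q_t}U\le\Sigma\mu_t(A_t)+\varsigma .\qquad∎
$$

In each application, the right-hand side of (5.2) has a deterministic bound. Choosing $\varsigma$ small in terms of that bound removes it from the left-hand side, at the cost of an additive constant. Below, $\bar q$ denotes a fixed probability density supported in $[-1,0]^{2d'}$ that is the square of a smooth function.

### 5.2. Localization of the consensus point

Take $d'=d$, $w=0$, $\ell\le\ell_0$ and
$$
q_0=\ell^{-d}\,\bar q\big(x/\ell,\;s-\mathbf 1\log\ell\big).
$$
Then $A_t\subset[-2\ell,2\ell]^d$ and $\int qg_k^2\le C(1+|m|^2/\ell^2)$.

The integral of $\bar\rho^{\,j}$ over $\mathbb R^n$ is a constant. If $\alpha\le1/2$, Jensen's inequality gives
$$
\int qb_k^2\le C\Big(\int q\,\bar\rho^{\,j(k)}\Big)^{2\alpha}\le C\ell^{-n}.
$$
For arbitrary $\alpha$ we have $b_k^2\le Ch^{-2n\alpha}$. Set $\Gamma=\ell^{-n}$ in the first case and $\Gamma=\ell^{-n}+h^{-2n\alpha}$ in the second. Lemma 5 yields
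$$
-\log\mu_t\big([-2\ell,2\ell]^d\big)\le C(1+t)\Gamma+\frac C{\ell^2}\int_0^t|m|^2,\qquad t\le T\wedge T_R,\tag{5.3}
$$
with $C$ independent of $R$. Only in the second case does $\varsigma$, and hence $C_*$, depend on $h$.

Now take $R=1$ and $\ell=r^{2\nu}$. Under the assumptions of either (b) or (c), the quantity $E$ of Lemma 3 is at most $2\ell$. As in Section 4.1, it follows that $|m|\le r$ on $[0,T]$. Section 3 then gives (2.4). This proves Theorem 1(c) and the first half of (b).

### 5.3. Particles ahead of the front

Let $\alpha\le1/2$. We work on the event where $|m|\le r$ and Lemma 4 holds with $a'=a$. Take $d'=n$, $w=v$, and, on the positive orthant,
$$
q_0(x,s)=\frac{1}{L^{2n}\prod_kx_k}\;\bar q\Big(\frac{\log(x/\ell_0)}{L},\;\frac{s+|v|T\,\mathbf 1}{L}\Big).
$$
The logarithm is taken componentwise, and $L$ is a large constant. The hypotheses of Lemma 5 hold. Both $\Sigma$ and $\int q_0\log q_0$ are independent of $T$ and $r$.

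The flow is $x_k(t)=e^{v_kt}x_k(0)+O(re^{CT})$, with an error that does not depend on the starting point. In the initial coordinates, $\mathcal A_k$ thus becomes $\big(x_k+O(re^{CT})\big)\partial_{x_k}+\partial_{s_k}$. Once $\omega$ is large in terms of $L$, we get
$$
\int q\,(g_k+1)^2\le CL^{-2},\tag{5.4}
$$
with $C$ independent of $L$.

Let $O_t=\{x: x_k\ge\frac12\ell_0e^{-L}e^{v_kt}\text{ for all }k\}$. The projection of $\operatorname{supp}q_t$ on the $x$ variables lies at distance at least $ce^{-CT}$ from the complement of $O_t$. Since $h\le r$, we have $A_t\subset O_t$. Lemma 4, Markov's inequality and (2.8) give
$$
\mu_t(O_t)\le Ce^{(\Lambda(a)-a\cdot v)t}=Ce^{-\sigma^2|a|^2t/2}.
$$
The $x$-marginal of $q_t$ is at most $Ce^{-t\,\mathbf 1\cdot v}$. Particles outside $O_t$ contribute to $\int q\bar\rho$ only through the exponential tail of the kernel. Therefore
$$
\int q\bar\rho\le Ce^{-t\,\mathbf 1\cdot v}\big(\mu_t(O_t)+he^{CT}\big)\le Ce^{-Dt}.
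$$
Because $D>0$ and $2\alpha\le1$, Jensen's inequality gives $\int_0^T\!\int qb_k^2\le C$. Along this path, the total effect of the superlinear drift is bounded.

Finally,
$$
v_k+\lambda+\sigma^2+\frac{\sigma^2}{2}g_k=\sigma^2a_k+\frac{\sigma^2}{2}(g_k+1).
$$
By (5.4) and Young's inequality, for large $L$ the right-hand side of (5.2) is at most $C+(\sigma^2|a|^2+\eta)t/2$. This proves (2.9) and completes the proof of Theorem 1. ∎

## 6. Mean-field limit of the marginal-based method

We prove Theorem 2 by compactness, as was done for classical CBO in [8]. The scaling is one of moderate interaction [25]. The difficulty is to identify the nonlinear flux without a bound on the density. We apply Itô's formula to functions of pairs of particles, a device familiar from hydrodynamic limits in one dimension [26]. In this section, constants may depend on $T$.

### 6.1. A weighted $L^2$ estimate

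Use (5.3) with $\ell=\ell_0$; this does not require (2.3). With probability tending to one, Lemma 3 gives
$$
|m(t)|^2\le C(1+t)+C\int_0^t|m|^2\qquad\text{for }t\le T\wedge T_R .
$$
By Gronwall's lemma, we can fix $R$ so that $\mathbb P(T_R>T)\to1$. We stop the system at $T_R$. Inequality (3.2), with $R$ in place of $r$, bounds all moments of the stopped system in expectation.

Fix one coordinate and omit its index. Write $Y_i=X^i-m$ and $\rho_i=\rho(X^i)$, and let $b_i=-\lambda Y_i(1+\beta\rho_i^\alpha)$ be the drift. For quantities $Z_i$, set
$$
\mathsf E[Z_i]=\mathbb E\int_0^{T\wedge T_R}\frac1N\sum_iZ_i\,dt .
$$
Let $g\in C^2(\mathbb R)$ be even, with bounded first and second derivatives. Itô's formula gives
$$
\begin{aligned}
\mathbb E\iint g(x-y)\,d\mu_t\,d\mu_t\,\Big|_0^{T\wedge T_R}={}&2\,\mathsf E\big[b_i\,(g'*\mu)(X^i)\big]+\sigma^2\,\mathsf E\big[Y_i^2\,(g''*\mu)(X^i)\big]\\
&-\frac{\sigma^2g''(0)}{N}\,\mathsf E[Y_i^2].
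\end{aligned}\tag{6.1}
$$
Let $\mathsf k_\delta(z)=\delta^{-1}e^{-|z|/\delta}$ with $\delta\ge h/2$. Take $g''=\mathsf k_\delta$ and $g(0)=0$. Then $|g'|\le1$, so
$$
\mathsf E\big[Y_i^2(\mathsf k_\delta*\mu)(X^i)\big]\le C+C\,\mathsf E|b_i|.
$$
Since $2\alpha\le1$, we also have $b_i^2\le CY_i^2\big(1+(\mathsf k_h*\mu)(X^i)\big)$. Taking first $\delta=h$ and then a general $\delta$, we obtain
$$
\mathsf E[b_i^2]+\mathsf E\big[Y_i^2(\mathsf k_\delta*\mu)(X^i)\big]\le C,\qquad\delta\ge h/2 .\tag{6.2}
$$

For a uniformly chosen particle, the drift is thus bounded in $L^2$ and the diffusion coefficient in $L^4$. Its law on path space is therefore tight. This is equivalent to tightness of the empirical measures [27, Prop. 2.2].

### 6.2. Replacement of the mollifier

Let $\varphi_s$ be the Gaussian of variance $s^2$, so that $\varphi_s\le C\mathsf k_s$. Let $\hat\mu=|x-m|\mu$. From (6.2) and $2|Y_iY_l|\le Y_i^2+Y_l^2$,
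$$
\mathbb E\int_0^{T\wedge T_R}\|\varphi_s*\hat\mu\|_{L^2}^2\,dt\le C,\qquad s\ge h/2.\tag{6.3}
$$

Fix $\delta\in[h,1]$, and put $e_i=\delta(\mathsf k_\delta*\mu)(X^i)\in[0,1]$. By (6.2), $\mathsf E[Y_i^2e_i]\le C\delta$. Hölder's inequality then gives $\mathsf E[|Y_i|e_i]\le C\sqrt\delta$ and
$$
\mathsf E\big[|b_i|e_i\big]\le C\,\mathsf E\Big[\big(Y_i^2(1+\rho_i)\big)^\alpha\big(Y_i^2e_i\big)^{1/2-\alpha}\Big]\le C\delta^{1/2-\alpha}.\tag{6.4}
$$

Write $\varphi_h-\varphi_\delta=\varphi_{h/2}*\psi$, where $\psi$ is the difference of the Gaussians of variances $3h^2/4$ and $\delta^2-h^2/4$. In (6.1), take $g''=\psi*\psi$ and $g(0)=0$. This $g''$ has zero mean and is a combination of three Gaussians with standard deviations in $[h,2\delta]$. Hence
$$
|g'(z)|\le Ce^{-|z|/\delta},\qquad|g(z)|+z^2|g''(z)|\le C\delta,\qquad|g''(0)|\le C/h .
$$
Moreover, $|Y_iY_l|$ differs from $(Y_i^2+Y_l^2)/2$ by at most $(X^i-X^l)^2/2$. It follows from (6.1) and (6.4) that
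$$
\mathbb E\int_0^{T\wedge T_R}\|\psi*\hat\mu\|_{L^2}^2\,dt\le C\Delta,\qquad\Delta:=\delta^{1/2-\alpha}+\frac1{Nh}.\tag{6.5}
$$

For $s\le\delta$, the numbers $|Y_i|(\varphi_s*\mu)(X^i)$ and $(\varphi_s*\hat\mu)(X^i)$ differ by at most $Ce_i$. In addition,
$$
\int\big|(\varphi_h-\varphi_\delta)*\hat\mu\big|\,d\hat\mu\le\|\psi*\hat\mu\|_{L^2}\,\|\varphi_{h/2}*\hat\mu\|_{L^2}.
$$
Set $\rho_{i,\delta}=(\varphi_\delta*\mu)(X^i)$. Combining these facts with (6.3) and (6.5) gives $\mathsf E[Y_i^2|\rho_i-\rho_{i,\delta}|]\le C\Delta^{1/2}$. By Hölder's inequality,
$$
\mathsf E\big[|Y_i|\,|\rho_i^\alpha-\rho_{i,\delta}^\alpha|\big]\le\mathsf E\Big[|Y_i|^{1-2\alpha}\big(Y_i^2|\rho_i-\rho_{i,\delta}|\big)^\alpha\Big]\le C\Delta^{\alpha/2}.\tag{6.6}
$$

### 6.3. Passage to the limit

Let $\mu$ be a limit in law of the empirical measures. The map $x_\gamma[\cdot]$ is continuous for weak convergence, because $e^{-\gamma\mathcal F}$ and $xe^{-\gamma\mathcal F}$ are bounded and continuous. In particular $m$ is continuous.

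For fixed $\delta$, the bounds (6.2) and (6.3) pass to the limit by lower semicontinuity:
$$
\mathbb E\int_0^T\Big(\|\varphi_\delta*\hat\mu^k\|_{L^2}^2+\int(x-m_k)^2\,(1+\varphi_\delta*\mu^k)\,d\mu^k\Big)dt\le C.\tag{6.7}
$$
Letting $\delta\to0$ shows that $|x-m_k|\mu^k_t$ has an $L^2$ density for almost every $t$. Hence $\mu^k_t=f^k\,dx+c_k\delta_{m_k}$.

Next,
$$
(x-m_k)(\varphi_\delta*\mu^k_t)^\alpha\longrightarrow(x-m_k)(f^k)^\alpha\qquad\mu^k_t\text{-almost everywhere}.
$$
Away from $m_k$ this is Lebesgue's differentiation theorem, and at $m_k$ both sides vanish. By (6.7), these functions are bounded in $L^2(d\mu^k_t\,dt\,d\mathbb P)$. They therefore converge in $L^1$. This proves (i).

Fix a test function in $C_c^2(\mathbb R^d)$. Let $\mathcal R_\delta$ be the supremum over $[0,T]$ of the absolute defect in the time-integrated weak form of (2.6), with $\varphi_\delta*\mu^k$ in place of $f^k$. It is a continuous functional of the curve $\mu$.

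For the particle system, Itô's formula bounds this defect by a martingale of order $N^{-1/2}$ and by the error (6.6). In the limit we get
$$
\mathbb E\min\{\mathcal R_\delta(\mu),1\}\le C\delta^{\alpha(1-2\alpha)/4}.
$$
We let $\delta\to0$, using the $L^1$ convergence just proved and a countable dense family of test functions. The initial condition follows from the law of large numbers. This proves (ii).

Finally, (2.4) and (2.9) define a closed set of curves. By Section 5, the empirical measures belong to this set with probability tending to one. Hence so does $\mu$, almost surely, which proves (iii). ∎

## 7. Conclusions and perspectives

We have shown that SL-CBO concentrates at the global minimizer and that its gain over classical CBO is given by (1.1). The rate is set by the sparse part of the swarm, where the superlinear drift is weak. This explains why $\alpha$ and $\beta$ do not appear in it. A small exponent, as preferred in [1] for numerical stability, therefore costs nothing in the exponential rate. Passing to marginals does have a cost, which (1.1) quantifies for every block size.

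Several questions remain open. As in [5, 6], the accuracy is prescribed before $\gamma$ is chosen, and for fixed $\gamma$ our rates hold up to times of order $\log\gamma$. We have not studied the limit $t\to\infty$ at fixed $\gamma$. The constant governing the number of particles is very large, so the results do not describe small swarms, nor do they cover time discretization.

For $\alpha>1/2$, the lower bound is proved for (2.2), uniformly in the regularization, but not for the particles. Finally, we do not prove that the continuation past blow-up is unique, or that the limits in Theorem 2 are products of their marginals.
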